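# EXTREME ARCHIMEDEAN COPULAS, THEIR MARGINS AND THE ARITHMETIC OF RADIAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition is given for a bivariate Archimedean copula to be an extreme point of the set of all copulas. The radial distribution must be discrete, and its atoms must pass a test built from a Euclidean algorithm and an infinite product. In one family with four atoms, the extreme members form a dense subset of the Rauzy gasket. In dimension $d$, an Archimedean copula is shown to be the only copula with its $(d-1)$-dimensional margins if the radial distribution has fewer than $d/2$ support points, and to be extreme among such copulas if it has at most $d$. Neither number can be increased. For $d+1$ support points, extremality is equivalent to an inequality of Fine–Wilf type.

**1. Introduction.** McNeil and Nešlehová [18] proved that the $d$-dimensional Archimedean copulas
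$$C(\mathbf u)=\psi(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_d))$$
are the survival copulas of the vectors $R\mathbf S$, where $\mathbf S$ is uniform on the unit simplex and $R>0$ is independent of $\mathbf S$. They showed that atoms of $R$ produce singular components, and that a constant $R$ gives the pointwise smallest Archimedean copula $C_d^{\mathbf L}$.

We ask how far the hypothesis of this representation can be weakened. If a copula merely has the $(d-1)$-dimensional margins of $C$, must it equal $C$? Failing that, is $C$ at least an extreme point of the set of copulas with these margins? For $d=2$, the second question asks which Archimedean copulas are extreme doubly stochastic measures.

Douglas [8] and Lindenstrauss [16] characterized extreme doubly stochastic measures by a density property in $L^1$, which is difficult to verify. Conditions on the support are studied in [13, 19], and their limitations in [17]; see [4] for a recent account. On the Archimedean side, the description of singular components was refined in [7, 15], and Dietrich [6] showed that the Kendall function determines a copula within the Archimedean class. We know of no earlier answer to either question.

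The answers turn out to be arithmetic. In every dimension we find the largest number of radial support points that guarantees each property, and we decide extremality exactly for $d+1$ points. In dimension three, $C_3^{\mathbf L}$ is the only Archimedean copula determined by its bivariate margins. In dimension two we classify all extreme Archimedean copulas, with no restriction on the generator.

Our bivariate reduction is an instance of the Rips induction for systems of isometries [12], and is close to the algorithm for words with several periods in [5]. The role of the Rauzy gasket in such systems is well known [2, 9]. The alternative that arises when the reduction never stops is related to the distinction between one-ended and two-ended leaves in [10], and to the ergodic phenomena in [1].

Section 2 treats arbitrary dimensions and Section 3 states the bivariate classification. Section 4 shows by examples why that classification is so intricate. The main proofs are in the appendices.

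**2. Archimedean copulas and their margins.** Let $d\ge2$, and let $C$ be a $d$-dimensional Archimedean copula. By [18], Theorem 3.1, its generator is
$$\psi(x)=\int(1-x/r)_+^{d-1}\,\mu(dr)$$
for a probability measure $\mu$ on $(0,\infty)$, the radial distribution. The support of $\mu$ is always taken in $(0,\infty)$. Write $s(\mathbf x)=x_1+\cdots+x_d$, let $\sigma_r$ be the uniform distribution on $\{\mathbf x\ge\mathbf 0:s(\mathbf x)=r\}$, and put $P=\int\sigma_r\,\mu(dr)$. If $\mathbf X\sim P$, then $(\psi(X_1),\ldots,\psi(X_d))\sim C$.

DEFINITION 2.1. Let $\mathcal F(C)$ be the convex set of all $d$-dimensional copulas with the same $(d-1)$-dimensional margins as $C$. We call $C$ *rigid* if $\mathcal F(C)=\{C\}$, and *extreme* if it is an extreme point of $\mathcal F(C)$.

Call a finite signed measure on $\mathbb R^d$ *balanced* if all its $(d-1)$-dimensional margins vanish. Applying $\psi^{-1}$ to each coordinate maps $\mathcal F(C)$ affinely and bijectively onto the set of laws that share those margins with $P$. Hence $C$ fails to be rigid exactly when $P+\nu\ge0$ for some balanced $\nu\ne0$. It fails to be extreme exactly when $|\nu|\le P$ for some balanced $\nu\ne0$.

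REMARK 2.1. For $d\ge3$, margins of dimension $d-2$ never give either property. Apply $\prod_{i<l}(\partial_i-\partial_l)$ to a smooth bump function inside the unit simplex. The result $\chi$ is bounded and nonzero, and $\chi(\mathbf S)$ has conditional mean zero given $R$ and any $d-2$ coordinates of $\mathbf S$.

For $0<r_0<\cdots<r_d$, put
$$D=\sum_{j=0}^{d}(r_d-r_j).$$
Let $g$ be the largest positive number of which every $r_d-r_j$ is an integer multiple, with $g=0$ if there is no such number.

THEOREM 2.1. (i) *If the support of $\mu$ has at most $d$ points, then $C$ is extreme.*

(ii) *If the support contains points $r_0<\cdots<r_d$ with $D<r_d$, then $C$ is not extreme. In particular, the radial distribution of an extreme copula is discrete.*

(iii) *Suppose that the support consists of $r_0<\cdots<r_d$. If $g>0$, then $C$ is extreme if and only if*
$$r_d\le D-\binom d2g.$$
*If $g=0$, then $C$ is extreme if and only if $r_d<D$.*

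For $d=2$, write $p=r_2-r_0$ and $q=r_2-r_1$. The threshold in (iii) is then $p+q-\gcd(p,q)$, as in the periodicity theorem of Fine and Wilf [11].

EXAMPLE 2.1. Let $d=3$. The support $\{2,3,4,6\}$ gives an extreme copula and $\{3,4,5,7\}$ does not. However, every sufficiently small perturbation of the latter set with $g=0$ does.

THEOREM 2.2. (i) *If the support of $\mu$ has fewer than $d/2$ points, then $C$ is rigid.*

(ii) *Let $n=\lceil d/2\rceil$ and $a,h>0$, with $a>h$ if $d$ is even. If $\mu$ has atoms at $a,a+2h,\ldots,a+2(n-1)h$, then $C$ is not rigid.*

Both theorems are proved in Appendix A.

COROLLARY 2.1. *A trivariate Archimedean copula is rigid if and only if it is $C_3^{\mathbf L}$.*

PROOF. A rigid copula is extreme, so $\mu$ is discrete. Theorem 2.2(ii) excludes two atoms, and part (i) applies to one. □

EXAMPLE 2.2. For $d\ge4$, rigid copulas can have infinitely many atoms. Let $\mu$ have support $r_1>r_2>\cdots$ with $r_j>dr_{j+1}$, and let $P'$ share the $(d-1)$-dimensional margins of $P$. The function $(s(\mathbf x)-r_1)^2\mathbf 1\{x_i>r_2\}$ is a sum of functions of at most three variables, so its $P'$-integral is zero. On $\{x_i>r_2\}$ both laws are therefore carried by $\{s=r_1\}$. A margin that omits a coordinate other than $x_i$ shows that they agree there. These $d$ sets cover the support of $\sigma_{r_1}$. Subtracting $\mu\{r_1\}\sigma_{r_1}$ from both laws and repeating gives $P'\ge P$, so $P'=P$.

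**3. Extreme Archimedean copulas in two dimensions.** Now let $d=2$, so that $\mathcal F(C)$ is the set of all copulas. The slope of $\psi$ jumps by $\mu\{r\}/r$ at $r$. For $\varepsilon>0$ put
$$A(\varepsilon)=\{r>0:\mu\{r\}/r\ge\varepsilon\}.$$
The sum of the points of $A(\varepsilon)$ is at most $1/\varepsilon$.

DEFINITION 3.1. Let $A\subset(0,\infty)$ have a finite sum. Starting from $A_0=A$, proceed as follows.

1. If $A_n$ has at most two points, stop and *accept*.
2. Otherwise let $u_n>v_n>w_n$ be its three largest points and put $\delta_n=u_n-v_n$. Let $k_n$ be the least integer for which $z_n=v_n-k_n\delta_n$ is at most $w_n$. If $w_n\ge\delta_n$ or $z_n\in A_n$, stop and *reject*.
3. Otherwise form $A_{n+1}$ by replacing $u_n,v_n$ with $z_n+\delta_n,z_n$, omitting $z_n$ if $z_n\le0$.

The set $A$ is *sparse* if the procedure accepts, or if it never stops and
$$\prod_{n\ge0}\frac{w_n}{\delta_n}=0.$$

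THEOREM 3.1. *A bivariate Archimedean copula is an extreme point of the set of all copulas if and only if $\mu$ is discrete and $A(\varepsilon)$ is sparse for every $\varepsilon>0$.*

When $\mu$ has finite support, the condition says that this support is sparse. The proof, in Appendix B, also gives two useful facts. Subsets of sparse sets are sparse, and the largest point of a finite sparse set is at least the sum of the others.

EXAMPLE 3.1. The copula of Example 4.5 in [18] has two atoms and is extreme. That of Example 4.4 there has atoms at $1,2,3$, among others, and is not.

Suppose next that $\mu$ is discrete with atoms $q^j$, $j\in\mathbb Z$, where $q>1$. Then $C$ is extreme if and only if $q\ge2$. Indeed, for $q\ge2$ each step deletes the largest point, and $w_n/\delta_n\le1/2$. For $q<2$, a long block of consecutive atoms violates the second fact above. Thus there are extreme Archimedean copulas whose generators never vanish.

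**4. Limits on simpler criteria.**

4.1. *The weights of the atoms matter.* The next example shows that the location of the atoms alone does not decide extremality.

EXAMPLE 4.1. Take integers $q_n\ge2$, put $t_0=1$ and $t_{n+1}=t_n/q_n$, and let
$$A=\{1\}\cup\{t_n-t_{n+1}:n\ge0\}.$$
By induction $A_n=\{t_n\}\cup\{t_m-t_{m+1}:m\ge n\}$, with
$$\delta_n=t_{n+1},\qquad k_n=q_n-1,\qquad z_n=0,\qquad w_n/\delta_n=1-1/q_{n+1}.$$
The same computation accepts each set $A\cap[\varepsilon,\infty)$.

Let $\mu$ be carried by $A$. If $\mu\{r\}$ is proportional to $r^2$, then $C$ is always extreme. If $\mu\{r\}$ is proportional to $r$, then $C$ is extreme exactly when $\sum1/q_n=\infty$. So two mutually absolutely continuous radial distributions can give opposite answers.

4.2. *Four atoms give a fractal.* Let $M_i$ be the map of $\mathbb R_+^3$ that adds the other two coordinates to the $i$th. Normalized, it acts on the triangle $\mathcal S=\{(a,b,c)\ge\mathbf 0:a+b+c=1\}$. For each infinite word $i_1i_2\ldots$, the triangles $M_{i_1}\cdots M_{i_n}\mathcal S$ shrink to a point. These points form the *Rauzy gasket* $\mathcal R$, a compact set of Lebesgue measure zero [2].

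Let $\mathcal S^*$ consist of the points of $\mathcal S$ with distinct positive coordinates. Let $\mathcal E$ be the set of $(a,b,c)\in\mathcal S^*$ for which the uniform radial distribution on $\{a,b,c,1\}$ gives an extreme bivariate copula.

COROLLARY 4.1. *The set $\mathcal E$ is contained in $\mathcal R$, and both $\mathcal E$ and $(\mathcal R\cap\mathcal S^*)\setminus\mathcal E$ are dense in $\mathcal R$. Moreover, $\mathcal E$ is not a countable union of closed sets. In particular, it is not a countable union of semialgebraic sets.*

The proof is in Appendix B. By contrast, the criterion of Theorem 2.1(iii) covers all supports with three points by a single inequality in $D$ and $g$. We leave open the full classification of extreme copulas for $d\ge3$, and of rigid copulas for $d\ge4$.

## APPENDIX A: PROOFS FROM SECTION 2

For a compactly supported distribution $\nu$, write $\hat\nu(\xi)=\int e^{\xi\cdot\mathbf x}\nu(d\mathbf x)$, $\xi\in\mathbb C^d$. We use three classical facts.

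(F1) The convex hull of the support of a convolution of compactly supported distributions is the sum of the convex hulls of their supports (Titchmarsh–Lions; [14], Theorem 4.3.3).

(F2) Let $\nu$ be a compactly supported distribution and $\alpha\neq0$ a finitely supported signed measure. If $\hat\nu/\hat\alpha$ is entire, then it is the transform of a compactly supported distribution (Ehrenpreis–Malgrange; [14], Section 16.3).

(F3) Put $V_0(\xi)=\prod_{i<l}(\xi_i-\xi_l)$. For $a_1>\cdots>a_d$,
$$\frac{\det(e^{\xi_ia_l})}{V_0(\xi)}=\int\exp\Big(\sum_{i=1}^d\xi_i(t_i-t_{i-1})\Big).$$
The integral is with respect to Lebesgue measure on the polytope of interlacing triangular arrays with top row $(a_1,\ldots,a_d)$. Here $t_i$ is the sum of the row of length $i$, and $t_0=0$. This Gelfand–Tsetlin form of the Harish-Chandra formula follows by induction on subtracting adjacent columns; compare [3].

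Let $\nu=\sum_j\nu_j$, where $\nu_j$ is a compactly supported signed measure on $\{s=r_j\}$. Then $\nu$ is balanced exactly when $\hat\nu$ vanishes on each hyperplane $\xi_i=0$. Evaluating at $\xi-\xi_i(1,\ldots,1)$ turns this into
$$\sum_je^{-\xi_ir_j}\hat\nu_j(\xi)=0,\qquad i=1,\ldots,d,\quad\xi\in\mathbb C^d.\tag{A.1}$$

PROOF OF THEOREM 2.1(i). A nonzero real exponential sum with $n$ terms has at most $n-1$ real zeros, counted with multiplicity. With at most $d$ levels $r_j$, the matrix in (A.1) therefore has full column rank at distinct real $\xi_i$. Hence every $\nu_j$ is zero. □

PROOF OF THEOREM 2.1(ii). Given $r_0<\cdots<r_d$, put
$$\lambda_j=\frac{r_0+\cdots+r_d}{d}-r_j,\qquad\Delta_j(\xi)=(-1)^j\det(e^{\xi_i\lambda_l})_{1\le i\le d,\ l\ne j}.$$
Then $\sum_{l\ne j}\lambda_l=r_j$, and the smallest of the $\lambda_l$ is $\lambda_d=(r_d-D)/d$. By Cramer's rule the $\Delta_j$ solve (A.1), and so do the $\Delta_j/V_0$.

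By (F3), $\Delta_j/V_0$ is the transform of a nonzero measure $\rho_j$ of sign $(-1)^j$ on $\{s=r_j\}\cap[\lambda_d,\infty)^d$. Its density is proportional to the volume of a slice of the polytope, so it is bounded, locally uniformly in $(r_0,\ldots,r_d)$. Thus $\rho=\sum\rho_j$ is balanced, and for a locally uniform constant $K$,
$$0\le(-1)^j\rho_j\le K\sigma_{r_j}\qquad\text{whenever }D\le r_d.\tag{A.2}$$

If $D<r_d$, choose disjoint compact neighborhoods $I_j$ of the $r_j$ on whose product this inequality persists. Integrate $\rho$ over $I_0\times\cdots\times I_d$ with respect to $\mu^{\otimes(d+1)}$. The result is balanced, is dominated by a multiple of $P$, and gives positive mass to $\{s\in I_0\}$. So $C$ is not extreme.

Finally, any $d+1$ points in an interval $[(1-1/d)r,r]$ satisfy $D<r_d$. The radial support of an extreme copula is therefore locally finite in $(0,\infty)$. □

For part (iii), put
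$$V=\prod_{i<l}(e^{g\xi_i}-e^{g\xi_l})\ \text{ if }g>0,\qquad V=V_0\ \text{ if }g=0,$$
and $B_j=\Delta_j/V$. If $g=0$, then $B_j$ is the transform of $\beta_j=\rho_j$. If $g>0$, then $e^{-\lambda_ds(\xi)}\Delta_j$ is a homogeneous alternating polynomial in the $e^{g\xi_i}$, and so is divisible by $V$. In that case $B_j$ is the transform of a finitely supported $\beta_j\ne0$ on $\{s=r_j-\binom d2g\}$. In both cases the $B_j$ are symmetric entire functions and $\beta=\sum\beta_j$ is balanced.

LEMMA A.1. *The common zero set of $B_0,\ldots,B_d$ has codimension at least two.*

PROOF. We adapt the usual proof of the trisecant lemma. Suppose the zero set contains a hypersurface. By symmetry, it contains a holomorphic graph $\xi_d=\phi(\xi_1,\ldots,\xi_{d-1})$ over an open set.

Put $\gamma(t)=(e^{t\lambda_0},\ldots,e^{t\lambda_d})$. The vectors $\gamma(\xi_1),\ldots,\gamma(\xi_{d-1})$, together with any one or two of the $\gamma'(\xi_i)$, $i<d$, are independent at distinct real arguments, by the count of zeros above. They are therefore independent off a proper analytic set. Shrink the open set to avoid it, and let $E$ denote the span of $\gamma(\xi_1),\ldots,\gamma(\xi_{d-1})$.

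All the $\Delta_j$ vanish on the graph, so $\gamma(\phi)=\sum_{i<d}c_i\gamma(\xi_i)$ with holomorphic $c_i$. Differentiation gives
$$(\partial_i\phi)\,\gamma'(\phi)\equiv c_i\gamma'(\xi_i)\pmod E.$$
By independence, two of the $c_i$ cannot both be nonzero. At a given point of the graph we thus have $\gamma(\phi)=c\gamma(\xi_i)$ for some $i$ and some $c\neq0$.

It follows that $e^{(\phi-\xi_i)(r_d-r_j)}=1$ for all $j$. This forces $e^{g\phi}=e^{g\xi_i}$ if $g>0$, and $\phi=\xi_i$ if $g=0$. So $V$ vanishes at the point, and every $\Delta_j=VB_j$ has zero gradient there.

On the other hand, $\gamma'(\phi)=c\gamma'(\xi_i)\notin E$. Up to sign, the $\partial_d\Delta_j$ are the maximal minors of $\gamma(\xi_1),\ldots,\gamma(\xi_{d-1}),\gamma'(\phi)$, so they do not all vanish. This is a contradiction. □

PROOF OF THEOREM 2.1(iii). For a compactly supported distribution $\nu\ne0$, put
$$\ell(\nu)=\max s(\mathbf x)-\sum_i\min x_i,$$
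with all extrema taken over its support. This number is nonnegative, and it vanishes only when the support is a point. By (F1) it is additive under convolution.

The measure with transform $\sum\Delta_j$ has $\ell=r_d-d\lambda_d=D$. The distribution with transform $V$ has $\ell=\binom d2g$. Hence
$$\ell(\beta)=D-\binom d2g.$$

If $g=0$ and $r_d\ge D$, then $C$ is not extreme by (A.2). If $g>0$ and $r_d>\ell(\beta)$, translate $\beta$ so that each coordinate has minimum zero on its support, and convolve with $\sigma_{r_d-\ell(\beta)}$. The result is nonzero, balanced and dominated by a multiple of $P$. Again $C$ is not extreme.

Conversely, let $\nu\ne0$ be balanced with $|\nu|\le P$. The matrix in (A.1) generically has rank $d$, so $\hat\nu_j=\Phi B_j$ for one meromorphic function $\Phi$. It is holomorphic wherever some $B_j$ is nonzero. By Lemma A.1 and the Riemann extension theorem, it is entire.

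Since $\Phi=V\hat\nu_0/\Delta_0$, (F2) gives $\nu=\eta*\beta$ for a compactly supported distribution $\eta$. Therefore
$$r_d\ge\ell(\nu)=\ell(\eta)+\ell(\beta)\ge\ell(\beta).$$
If $g>0$, then $\ell(\eta)>0$. Otherwise $\nu$ would have finite support, whereas $P$ has no atoms. □

PROOF OF THEOREM 2.2. (i) Let $r_1,\ldots,r_n$ be the support points, and let $P'$ share the $(d-1)$-dimensional margins of $P$. Then $P'$ has compact support. The polynomial $\prod_j(s(\mathbf x)-r_j)^2$ has degree at most $d-1$, so each of its monomials omits a variable. Its $P'$-integral thus equals its $P$-integral, which is zero. Hence $P'-P$ is carried by $n\le d$ hyperplanes $\{s=r_j\}$, and it vanishes by the proof of Theorem 2.1(i).

(ii) Put $b=a$ for odd $d$ and $b=a-h$ for even $d$. Convolve $\sigma_b$ with the signed measure that gives mass $(-1)^{d+k}$ to each vertex of $\{0,h\}^d$ with $k$ nonzero coordinates. The result $\nu$ is nonzero and balanced. Its negative part has bounded density on the simplices of levels $a,a+2h,\ldots,a+2(n-1)h$, and has no mass elsewhere. So $P+\varepsilon\nu\ge0$ for small $\varepsilon>0$. □

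## APPENDIX B: PROOFS FROM SECTIONS 3 AND 4

Write $\tau_af(x)=f(x-a)$ and let $|E|$ denote Lebesgue measure. Identities between functions hold almost everywhere.

A *family* on a countable set $A\subset(0,\infty)$ consists of real functions $f_r$, $r\in A$, such that $f_r$ vanishes outside $[0,r]$ and $\sum\|f_r\|_1<\infty$. It is *bounded* if $\sup_r\|f_r\|_\infty<\infty$. It is a *flow* if
$$\sum_rf_r=0\qquad\text{and}\qquad\sum_r\tau_{-r}f_r=0.\tag{B.1}$$
Regard $f_r(x)$ as a density on the segment $x+y=r$. Then (B.1) says that both margins vanish. So for discrete $\mu$, the copula fails to be extreme exactly when its atoms carry a nonzero flow with $|f_r|\le\mu\{r\}/r$.

PROPOSITION B.1. *A set with finite sum is sparse if and only if it carries no nonzero bounded flow.*

PROOF. *Step 1: an elementary move.* Let $B$ have a finite sum and largest points $u>v>w$. Suppose that $\delta=u-v>w$, and put $u'=v-\delta$. For a bounded $h$ vanishing outside $[0,u']$, let $Q(h)$ have components
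$$\tau_\delta h\ \text{ at }u,\qquad-h-\tau_\delta h\ \text{ at }v,\qquad h\ \text{ at }u'.$$
This is a flow. So if $u'\in B$, then $B$ carries a nonzero bounded flow.

Otherwise, obtain $B'$ from $B$ by replacing $u$ with $u'$, or by deleting $u$ if $u'\le0$. Components at nonpositive indices are read as zero. The *lift* of a bounded family $f'$ on $B'$ is the family $f=f'-Q(f'_{u'})$ on $B$. Lifting is injective and preserves both sums in (B.1). It does not change the components at points $r\le w$ of $B$.

Every bounded flow $f$ on $B$ is a lift. Indeed, the two equations in (B.1) force $f_u=0$ on $(v,u]$ and on $[0,\delta)$, respectively, and then $f$ is the lift of $f-Q(\tau_{-\delta}f_u)$. So the spaces of bounded flows on $B$ and $B'$ are isomorphic.

Suppose only that $\sum f'_r=0$. With $G=\sum_{r\in B,\,r\le w}f_r$, the lift satisfies
$$f_u=-\tau_\delta f'_{u'},\qquad f_v=\tau_\delta f'_{u'}-G.\tag{B.2}$$
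Moreover,
$$\Big\|\sum|f_r|\Big\|_\infty\le\Big\|\sum|f'_r|\Big\|_\infty.\tag{B.3}$$
For $x<\delta$ this holds because $f_u(x)=0$ and $f_v(x)=f'_v(x)+f'_{u'}(x)$. For $x>\delta$ we have $\sum|f_r(x)|=2|f'_{u'}(x-\delta)|$, which is at most $\sum|f'_r(x-\delta)|$.

*Step 2: the procedure stops.* The passage from $A_n$ to $A_{n+1}$ consists of $k_n$ elementary moves. A set of at most two points carries no nonzero bounded flow, by Theorem 2.1(i). If $w_n\ge\delta_n$, then $\{w_n,v_n,u_n\}$ carries one, by (A.2). If $w_n<\delta_n$ and $z_n\in A_n$, then $k_n-1$ moves lead to a set that carries some $Q(h)\ne0$. This settles every case in which the procedure stops. From now on, assume that it does not.

*Step 3: numerical estimates.* We have $v_{n+1}=w_n$ and $u_{n+1}\le v_n$. Hence $v_n\ge v_{n+1}+\delta_{n+1}>v_{n+1}+v_{n+2}$, and summation gives
$$\sum_{m\ge n}v_m\le3v_n.\tag{B.4}$$
In particular $v_n\to0$. So every point of $A_n\setminus\{u_n\}$ equals $v_m$ for some $m\ge n$, and a positive $z_n$ equals $v_m$ for some $m\ge n+2$.

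Let $y_n$ be the sum of the points of $A_n$ below $w_n$, and put $s_n=\delta_n-w_n-y_n$. This is $u_n$ minus the sum of all other points of $A_n$. Writing $z^\pm$ for positive and negative parts, we have $s_{n+1}=s_n-z_n^-$. Also $s_n\to0$ by (B.4), so $s_n\ge s_{n+1}\ge0$. Define
$$L_n=v_n-k_nw_n-z_n^+,\qquad\kappa_n=L_n/v_n,\qquad\theta_n=(\delta_n-w_n)/w_n.$$
Then
$$L_n=k_n(\delta_n-w_n)-z_n^-=k_ny_n+(k_n-1)s_n+s_{n+1}.$$
It follows that $k_nw_n+z_n^+\le v_n$ and
$$k_n(y_n+s_{n+1})\le L_n\le\theta_nv_n.\tag{B.5}$$

The set $A$ is sparse exactly when $\sum\theta_n=\infty$. We claim that this implies $\sum\kappa_n=\infty$. Suppose that $\sum\kappa_n<\infty$. Since $v_n-L_n\le2k_nw_n$, eventually $v_n\le4k_nw_n$. Then (B.5) gives $s_{n+1}/v_{n+1}\le4\kappa_n$. For large $n$, therefore,
$$\theta_n\le\frac{L_n+s_n}{k_nw_n}\le4\kappa_n+16\kappa_{n-1},$$
which proves the claim.

Now take a bounded family on $A_N$ with sum zero, and lift it successively to $A_{N-1},\ldots,A_0$. Its component at $r=v_m$ is the same on all the $A_n$ with $n\le\min(m,N)$ that contain $r$. Denote it by $F_r$. Iterating (B.2) gives, for $n<N$,
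$$F_{v_n}=\tau_{k_n\delta_n}F_{z_n}-\sum_{l=0}^{k_n-1}\tau_{l\delta_n}\sum_{r\in A_n,\ r\le w_n}F_r.\tag{B.6}$$

*Step 4: if $\sum\theta_n=\infty$, every bounded flow vanishes.* A bounded flow on $A$ is a lift from every $A_N$. Fix $N$, and put $E_{v_m}=[0,v_m]$ for $m\ge N$ and $E_r=\varnothing$ for $r\le0$. For $n<N$ define, backwards,
$$E_{v_n}=(E_{z_n}+k_n\delta_n)\cup\bigcup_{l=0}^{k_n-1}(E_{w_n}+l\delta_n).$$
The term $l=0$ shows that the sets $E_{v_n}$ decrease with $n$. By (B.6) and backward induction, $F_r$ therefore vanishes outside $E_r$. Also
$$|E_{v_n}|\le k_n|E_{w_n}|+|E_{z_n}|,\qquad n<N.$$

Fix $j<N$ and apply this inequality successively at $j,j+1,\ldots$. We obtain
$$|E_{v_j}|\le\sum_{r\in A_n\setminus\{u_n\}}c_n(r)|E_r|,\qquad j\le n\le N.$$
Here $c_j$ is the indicator of $v_j$. In passing to $c_{n+1}$, the coefficient of $w_n$ increases by $k_nc_n(v_n)$, and the new point $z_n$, if positive, receives the coefficient $c_n(v_n)$. The coefficients of the remaining smaller points do not change. By induction, $c_n(v_n)$ is the largest value of $c_n$.

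Put $W_n=\sum_rc_n(r)r$, which does not depend on $N$. By (B.4), $W_n\le3c_n(v_n)v_n$. Hence
$$W_{n+1}=W_n-c_n(v_n)L_n\le(1-\kappa_n/3)W_n.$$
So $|\{F_{v_j}\ne0\}|\le W_N\to0$. All components below $u_0$ vanish, and then so does the one at $u_0$.

*Step 5: if $\sum\theta_n<\infty$, a nonzero bounded flow exists.* Choose $j$ with $\sum_{n\ge j}\theta_n\le1/8$. For $N>j$, take the family on $A_N$ with components $(-1)^N\mathbf 1_{[0,v_N]}$ at $v_N$ and $(-1)^{N+1}\mathbf 1_{[0,w_N]}$ at $w_N$. Give it minus their sum at $u_N$, and zero elsewhere.

For each of its lifts, the first sum in (B.1) is zero and the second has $L^1$-norm at most $2v_N$. By (B.3), $\sum|f_r|\le2$, so every component is bounded by one.

Put $b_n=v_n-(-1)^n\int F_{v_n}\ge0$, so that $b_N=b_{N+1}=0$. Integration of (B.6) gives
$$b_n\le L_n+k_ny_n+k_nb_{n+1}+\Big(z_n^+-(-1)^n\int F_{z_n}\Big).$$
The last bracket equals $b_{n+2}$ if $z_n=v_{n+2}$. Otherwise it is at most $2y_{n+1}\le2\theta_{n+1}v_n$. Set $e_n=\max(b_n/v_n,b_{n+1}/v_{n+1})$. By (B.5) and $k_nw_n+z_n^+\le v_n$,
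$$e_n\le e_{n+1}+2\theta_n+2\theta_{n+1}.$$
Hence $e_j\le1/2$, and $(-1)^j\int F_{v_j}\ge v_j/2$.

Let $N\to\infty$ along a subsequence on which every component of the lift to $A_j$ converges weak-star in $L^\infty$. Since $A_j$ has a finite sum, both sums in (B.1) pass to the limit. We obtain a nonzero bounded flow on $A_j$, and hence on $A$. □

The next lemma reduces arbitrary flows to bounded ones. Its counting inequality is a measurable version of an estimate for systems of isometries in [12].

LEMMA B.1. *Suppose that no finite subset of the countable set $A$ carries a nonzero bounded flow. If $f$ is a flow on $A$ and $\varepsilon>0$, then the functions $\operatorname{sgn}(f_r)\mathbf 1\{|f_r|\ge\varepsilon\}$ also form a flow.*

PROOF. We first show that Borel sets $E_r\subset(0,r)$ satisfy
$$\sum_r|E_r|\le|J|+|J'|,\qquad J=\bigcup_rE_r,\quad J'=\bigcup_r(r-E_r).\tag{B.7}$$
It suffices to let $r$ range over a finite set $B\subset A$. The additive group generated by $B$ is isomorphic to some $\mathbb Z^m$. It therefore contains finite sets $F$ with $\#(B-F)/\#F$ arbitrarily close to one.

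For real $t$, form the bipartite graph with vertex classes $(t+F)\cap J$ and $(B-F-t)\cap J'$. Join $x$ to $r-x$ whenever $x\in(t+F)\cap E_r$. Integrated over $t$, the number of edges is $\#F\sum|E_r|$, and the number of vertices is $\#F\,|J|+\#(B-F)\,|J'|$.

If (B.7) failed, one of these graphs would have more edges than vertices, and so would contain a cycle. Its edges are distinct points $(x,r-x)$ of the open quadrant. Give them alternating signs, and spread each over the same short segment in the direction $(1,-1)$. This is a nonzero bounded flow on $B$, a contradiction.

Now put $M(x)=\sup_r|f_r(x)|$, $M'(y)=\sup_r|f_r(r-y)|$ and $\varphi(t)=t/(1+t)$. Apply (B.7) to the sets $\{|f_r|>t\}$ and integrate against $\varphi'(t)\,dt$. This gives
$$\sum_r\int\varphi(|f_r|)\le\int\varphi(M)+\int\varphi(M')<\infty.$$
On the other hand, $\varphi$ is increasing and strictly subadditive, and $\sum f_r(x)=0$. So $\sum_r\varphi(|f_r(x)|)\ge2\varphi(M(x))$, with strict inequality if more than two terms are nonzero. The same holds for $M'$.

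Equality must therefore hold almost everywhere. At almost every point, each sum in (B.1) has either no nonzero terms or two opposite ones. Applying an odd function to the components preserves both equations. □

Taking $E_r=(0,r)$ in (B.7) shows that the largest point of a finite sparse set is at least the sum of the others.

PROOF OF THEOREM 3.1. By Theorem 2.1(ii), we may assume that $\mu$ is discrete. If some $A(\varepsilon)$ is not sparse, it carries a nonzero flow bounded by $\varepsilon$. Then $C$ is not extreme.

Conversely, let $f\ne0$ be a flow with $|f_r|\le\mu\{r\}/r$. If a finite set of atoms carries a nonzero bounded flow, so does any $A(\varepsilon)$ containing that set. Otherwise Lemma B.1 applies. For small $\varepsilon$ it gives a nonzero bounded flow whose components vanish outside $A(\varepsilon)$. In either case some $A(\varepsilon)$ is not sparse. □

PROOF OF COROLLARY 4.1. Call a triple of distinct positive numbers *good* if $\{a,b,c,a+b+c\}$ is sparse. Suppose that $a<b<c$ is good. Then $c>a+b$, because $\{a,b,c\}$ is sparse. By Step 1, $c-a-b$ differs from $a$ and $b$, and $(a,b,c-a-b)$ is again good. Repeating this shows that $\mathcal E\subset\mathcal R$. Step 1 also shows that each $M_i$ maps good triples to good triples, and other triples of distinct positive numbers to triples that are not good.

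Let $t>1$ satisfy $t^3=t^2+t+1$. For $A=\{1,t,t^2,t^3\}$ we find $A_n=t^{-n}A$ and $w_n/\delta_n=t/(1+t)$. So $(1,t,t^2)$ is good. The triple $(1,2,3)$ is not good. Its normalization lies in $\mathcal R$, because $(1,2,3)=M_3(1,2,0)$ and $\mathcal R$ contains the boundary of $\mathcal S$. Since the defining triangles shrink to points, the normalized images of either triple under products of the $M_i$ are dense in $\mathcal R$.

Finally, the extreme points of a compact metrizable convex set form a $G_\delta$ set, and the copula depends continuously on $(a,b,c)\in\mathcal S^*$. So $\mathcal E$ is a dense $G_\delta$ subset of $\mathcal R$. If it were a countable union of closed sets, its complement in $\mathcal R$ would be a dense $G_\delta$ set as well. This contradicts Baire's theorem. □

## REFERENCES

[1] ARNOUX, P., CASSAIGNE, J., FERENCZI, S. and HUBERT, P. (2019). Arnoux–Rauzy interval exchange transformations. arXiv:1906.09408.

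[2] ARNOUX, P. and STAROSTA, Š. (2013). The Rauzy gasket. In *Further Developments in Fractals and Related Fields* 1–23. Birkhäuser.

[3] BARYSHNIKOV, YU. (2001). GUEs and queues. *Probab. Theory Related Fields* **119** 256–274.

[4] BAUCH, G., NENDEL, M. and SGARABOTTOLO, A. (2026). Extreme points of sets of probability measures and $\varphi$-divergences. arXiv:2608.13358.

[5] CASTELLI, M. G., MIGNOSI, F. and RESTIVO, A. (1999). Fine and Wilf's theorem for three periods and a generalization of Sturmian words. *Theoret. Comput. Sci.* **218** 83–94.

[6] DIETRICH, N. P. (2026). Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.

[7] DIETRICH, N. and TRUTSCHNIG, W. (2024). On differentiability and mass distributions of topologically typical multivariate Archimedean copulas. arXiv:2411.07113.

[8] DOUGLAS, R. G. (1964). On extremal measures and subspace density. *Michigan Math. J.* **11** 243–246.

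[9] DYNNIKOV, I., HUBERT, P. and SKRIPCHENKO, A. (2020). Dynamical systems around the Rauzy gasket and their ergodic properties. arXiv:2011.15043.

[10] DYNNIKOV, I. and SKRIPCHENKO, A. (2013). On typical leaves of a measured foliated 2-complex of thin type. arXiv:1309.4884.

[11] FINE, N. J. and WILF, H. S. (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* **16** 109–114.

[12] GABORIAU, D., LEVITT, G. and PAULIN, F. (1994). Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees. *Israel J. Math.* **87** 403–428.

[13] HESTIR, K. and WILLIAMS, S. C. (1995). Supports of doubly stochastic measures. *Bernoulli* **1** 217–243.

[14] HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators* I, II. Springer.

[15] KASPER, T. M., DIETRICH, N. and TRUTSCHNIG, W. (2022). On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform. arXiv:2210.11868.

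[16] LINDENSTRAUSS, J. (1965). A remark on extreme doubly stochastic measures. *Amer. Math. Monthly* **72** 379–382.

[17] LOSERT, V. (1982). Counterexamples to some conjectures about doubly stochastic measures. *Pacific J. Math.* **99** 387–397.

[18] MCNEIL, A. J. and NEŠLEHOVÁ, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* **37** 3059–3097.

[19] SEETHOFF, T. L. and SHIFLETT, R. C. (1978). Doubly stochastic measures with prescribed support. *Z. Wahrsch. Verw. Gebiete* **41** 283–288.
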